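# Online Sinkhorn: almost sure convergence from one supermartingale inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The online Sinkhorn algorithm of Mensch and Peyré estimates the potentials of entropic optimal transport from two streams of samples. Their main theorem states that it converges almost surely when the batches grow fast enough. This paper gives a one-page proof. After the iterates are divided by the optimal scalings, Jensen's inequality shows that a sum of two second moments is nearly a supermartingale. The proof needs no contraction theorem and no uniform law of large numbers. It also covers continuous costs and batches of constant size. As a complement, we determine the almost sure rate up to a logarithm in Euclidean spaces, and show that the nearly $O(1/N)$ rate announced with the algorithm does not hold.

---

Entropic optimal transport (OT) between two distributions is described by a pair of functions, the optimal potentials. When the distributions can only be sampled, Mensch and Peyré (2020), cited below as [MP], estimate this pair by damped Sinkhorn updates, each of which uses a fresh batch. Their main theorem [MP, Proposition 3] concerns a Lipschitz cost on a compact metric space. It asserts almost sure convergence in variation norm when the step sizes $\eta_t\in[0,1]$ and the batch sizes $n(t)$ satisfy

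$$\sum_t\eta_t=\infty,\qquad \sum_t\frac{\eta_t}{\sqrt{n(t)}}<\infty. \tag{1}$$

Existing analyses follow the variation norm of the error from one step to the next. This requires a nonlinear contraction theorem, and a bound on the sampling error that is uniform over the space. We follow two integrals instead. The sampling error then enters only through variances, and uniformity is recovered at the end by equicontinuity.

**Contributions.**

- We prove the convergence theorem from a single inequality (Proposition 1). The whole argument is in §3.1, §A.1 and §A.2. The only limit theorem it uses is the convergence of nonnegative supermartingales.
- The proof needs only $\sum_t\eta_t^2/n(t)<\infty$ in place of the second condition in (1). One sample per step is therefore enough.
- We prove the rate of [MP, Proposition 4] almost surely when its parameter $\iota$ exceeds $1/5$ and the space is Euclidean. Neither restriction can be removed (Propositions 2 and 3). These complements play no role in the proof of convergence.

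**Notations.** We write $\langle\varphi,\mu\rangle=\int\varphi\,d\mu$ and $\|\varphi\|_{\rm var}=\max\varphi-\min\varphi$. Powers and quotients of functions are pointwise. The symbols $\gtrsim$ and $\asymp$ compare sequences for large $t$, up to positive constants.

## 1 Related work

**Analyses of online Sinkhorn.** Let $e_t$ be the error in variation norm. The argument of [MP, §A.3–A.4] uses the contractivity of the soft $C$-transform to obtain

$$e_{t+1}\le(1-(1-\kappa)\eta_t)\,e_t+\eta_t\cdot(\text{sampling error}),\qquad\kappa<1. \tag{2}$$

It bounds the last term by an empirical process inequality, followed by a truncation argument to pass to logarithms. The closest later work is that of Wang, Poon and Shardlow (2023), who use the same recursion for alternating updates. They pointed out an error in the derivation of the rate in [MP], and replaced it by a bound of order $n(t)^{-1/2}$ in expectation.

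Two steps of this route need repair before it gives the theorem as stated. First, (2) ignores the additive constants of the potentials, which affect a damped update. In the notation of §2, take $C=0$, $0<\eta_0<1$, $g_0\equiv-c$ and $f_0$ nonconstant. The sampling error is zero and $g_1$ is constant, while $e^{-f_1}=(1-\eta_0)e^{-f_0}+\eta_0e^{-c}$. Thus $e_1\to e_0$ as $c\to\infty$, contrary to (2). Second, the uniform $n^{-1/2}$ bound on the sampling error fails on some compact metric spaces, such as the one in §A.4. Our proof uses neither step.

**Markov kernels and Sinkhorn iterations.** Our variance estimate is a form of Doeblin's classical minorization argument. For the exact Sinkhorn algorithm, Akyildiz, Del Moral and Míguez (2025) use contraction of divergences under Markov kernels as an alternative to Hilbert's metric. Their kernels vary with the iterate, whereas ours come from the optimal plan.

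**Stochastic approximation.** The almost-supermartingale method is due to Robbins and Siegmund (1971). Bercu and Bigot (2021) study Robbins–Monro algorithms for semi-discrete OT. Karimi, Hsieh and Krause (2023) prove almost sure convergence of a different noisy Sinkhorn scheme, in which one marginal is matched exactly at every step. Lee, Wang, Kawaguchi and Nitanda (2026) develop that scheme on finite spaces. For the rates, we borrow the subtraction of averaged noise from Tsitsiklis (1994), a recursion lemma from Chung (1954), and a subsequence argument that is standard for quasi-Fejér sequences (Combettes and Pesquet, 2015).

## 2 Background: potentials and their online estimation

**Optimal potentials.** Let $\alpha,\beta$ be probability measures on a space $\mathcal X$. We absorb the regularization parameter into the cost $C$, and assume the following throughout.

**Assumption 1.** *$\mathcal X$ is a compact metric space and $C:\mathcal X^2\to\mathbb R$ is continuous.*

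Optimal potentials are continuous functions $f^\star,g^\star$ such that the kernel $k(x,y)=e^{f^\star(x)+g^\star(y)-C(x,y)}$ satisfies

$$\int k(x,y)\,d\beta(y)=1\quad\text{for all }x,\qquad\int k(x,y)\,d\alpha(x)=1\quad\text{for all }y. \tag{3}$$

These are the Sinkhorn fixed point equations. It is classical that they have a solution, unique up to $(f^\star+c,g^\star-c)$; see Nutz (2022). We fix one.

**Online Sinkhorn.** Fix continuous functions $f_0,g_0$, step sizes $\eta_t\in[0,1]$ and batch sizes $n(t)\ge1$. At step $t\ge0$, draw $x_{t,i}\sim\alpha$ and $y_{t,i}\sim\beta$ for $1\le i\le n(t)$, all independently. The updates of [MP, Algorithm 1] are

$$
\begin{aligned}
e^{-f_{t+1}}&=(1-\eta_t)e^{-f_t}+\frac{\eta_t}{n(t)}\sum_i e^{g_t(y_{t,i})-C(\cdot,\,y_{t,i})},\\
e^{-g_{t+1}}&=(1-\eta_t)e^{-g_t}+\frac{\eta_t}{n(t)}\sum_i e^{f_t(x_{t,i})-C(x_{t,i},\,\cdot)}.
\end{aligned}\tag{4}
$$

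An initialization built from a first batch is covered by conditioning on that batch. We write $\mathbb E_t$ for the expectation given the batches drawn before step $t$, and set

$$e_t=\|f_t-f^\star\|_{\rm var}+\|g_t-g^\star\|_{\rm var},\qquad\gamma_t=\frac{\eta_t^2}{n(t)}.$$

## 3 Online Sinkhorn relative to the optimal plan

### 3.1 Rescaled iterations

Set $a_t=e^{f^\star-f_t}$ and $b_t=e^{g^\star-g_t}$. Then $e_t=\|\log a_t\|_{\rm var}+\|\log b_t\|_{\rm var}$, and (4) becomes

$$a_{t+1}=(1-\eta_t)a_t+\frac{\eta_t}{n(t)}\sum_i\frac{k(\cdot,y_{t,i})}{b_t(y_{t,i})},\qquad b_{t+1}=(1-\eta_t)b_t+\frac{\eta_t}{n(t)}\sum_i\frac{k(x_{t,i},\cdot)}{a_t(x_{t,i})}. \tag{5}$$

The summands have conditional means $P(1/b_t)$ and $Q(1/a_t)$, where

$$P\psi(x)=\int k(x,y)\psi(y)\,d\beta(y),\qquad Q\varphi(y)=\int k(x,y)\varphi(x)\,d\alpha(x).$$

By (3), $P$ and $Q$ are Markov operators, with $\langle P\psi,\alpha\rangle=\langle\psi,\beta\rangle$ and $\langle Q\varphi,\beta\rangle=\langle\varphi,\alpha\rangle$.

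**Regularity.** Each $a_t$ is a nonnegative combination of $a_0$ and of functions $k(\cdot,y)$. The logarithms of these functions are uniformly bounded and share a modulus of continuity. Any inequality $\varphi(x)\le c\,\varphi(x')$ is preserved by nonnegative combinations. The same remarks apply to $b_t$. Hence $(\log a_t)_t$ and $(\log b_t)_t$ are equicontinuous, and there is a deterministic $M\ge1$ such that, for all $t$,

$$M^{-1}\le k\le M,\qquad\max a_t\le M\min a_t,\qquad\max b_t\le M\min b_t. \tag{6}$$

By induction, $a_t^{\pm1}$ and $b_t^{\pm1}$ have deterministic bounds for each fixed $t$. All expectations below are therefore finite.

### 3.2 A Lyapunov function

The proof is built on

$$V_t=\langle a_t^2,\alpha\rangle+\langle b_t^{-2},\beta\rangle.$$

To see why, replace the summands in (5) by their means. Both $s^2$ and $s^{-2}$ are convex on $(0,\infty)$, so Jensen's inequality gives

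$$
\begin{aligned}
\langle a_{t+1}^2,\alpha\rangle&\le(1-\eta_t)\langle a_t^2,\alpha\rangle+\eta_t\langle b_t^{-2},\beta\rangle,\\
\langle b_{t+1}^{-2},\beta\rangle&\le(1-\eta_t)\langle b_t^{-2},\beta\rangle+\eta_t\langle a_t^2,\alpha\rangle.
\end{aligned}
$$

The sum of these lines is $V_{t+1}\le V_t$. The proof repeats this computation with two additions. Sampling costs a factor $1+O(\gamma_t)$, and the slack in Jensen's inequality controls the differences $a_t(z)-a_t(z')$.

## 4 Convergence analysis

### 4.1 Almost sure convergence

**Assumption 2.** *$\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2/n(t)<\infty$.*

**Proposition 1.** *Under Assumptions 1 and 2, almost surely,*

$$\|f_t-f^\star\|_{\rm var}+\|g_t-g^\star\|_{\rm var}\longrightarrow0.$$

The proof is in §A.2. Condition (1) requires $\sum\sqrt{\gamma_t}<\infty$, which implies $\sum\gamma_t<\infty$. Proposition 1 therefore contains [MP, Proposition 3] in full. The norms are taken over all of $\mathcal X$, including points outside the supports of $\alpha$ and $\beta$.

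For a constant batch size $n$, Assumption 2 is the usual Robbins–Monro condition. In that case [MP, Proposition 2] gives an eventual error of order $n^{-1/2}$, and the discussion after it states that convergence cannot be guaranteed. Proposition 1 shows that the error does tend to zero.

### 4.2 Rates

**Assumption 3.** *$\eta_t\asymp t^{-p}$ and $n(t)\asymp t^q$, where $0<p<1$, $q\ge0$ and $2p+q>1$.*

This assumption implies Assumption 2.

**Proposition 2.** *Let $\mathcal X\subset\mathbb R^d$ be compact and $C$ be Lipschitz. Under Assumption 3, almost surely,*

$$e_t=O\big(t^{-(p+q)/2}\sqrt{\log t}\,\big).$$

**Proposition 3.** *Suppose that Assumption 3 holds and $f_0=g_0=0$.*

1. *There is a problem on three points of $\mathbb R$ for which $\mathbb E e_t\gtrsim t^{-(p+q)/2}$ and, almost surely, $\limsup_t t^{(p+q)/2}e_t=\infty$.*
2. *There is a problem with a Lipschitz cost on a compact metric space for which $e_t\gtrsim1/\log t$ almost surely.*

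*Both costs are symmetric.*

The proofs are in §A.3 and §A.4. Proposition 4 of [MP] takes $p=1-\iota$ and $q=4\iota$, with $\iota\in(0,1)$. After $N\asymp t^{1+4\iota}$ samples, it claims an error $O(N^{-(1-\iota)/(1+4\iota)})$, that is, $O(t^{-(1-\iota)})$. Our exponent is $(p+q)/2=(1+3\iota)/2$, which exceeds $1-\iota$ exactly when $\iota>1/5$.

In $\mathbb R^d$, the claimed bound thus holds almost surely for $\iota>1/5$. It can fail almost surely for $\iota\le1/5$, and in expectation for $\iota<1/5$. On general compact metric spaces there is no polynomial rate, although Proposition 1 still applies.

## 5 Conclusion

Measured against the optimal plan, an online Sinkhorn step only averages and inverts. A Lyapunov function made of the powers $2$ and $-2$ is compatible with both operations, and this gives almost sure convergence for growing and constant batches alike. We have treated the simultaneous updates (4), and not their alternating or fully corrective variants. Our upper bound on the rate is asymptotic and pathwise. We do not claim a matching upper bound in expectation.

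## A Proofs

### A.1 Useful lemmas

**Lemma 1** (Robbins and Siegmund). *Let $W_t,D_t\ge0$ be adapted and integrable, and let $\epsilon_t\ge0$ be summable constants. Suppose that $\mathbb E_tW_{t+1}\le(1+\epsilon_t)W_t-D_t$. Then, almost surely, $W_t$ has a finite limit and $\sum_tD_t<\infty$.*

*Proof.* The products $\Pi_t=\prod_{s<t}(1+\epsilon_s)$ increase to a finite limit. The process $W_t/\Pi_t+\sum_{s<t}D_s/\Pi_{s+1}$ is a nonnegative supermartingale, so it converges almost surely. Its second term is then increasing and bounded, so both terms converge. ∎

**Lemma 2.** *Let $a>0$, $\eta\in[0,1]$ and $R\ge1$. Let $\bar Z$ be the average of $n$ i.i.d. variables with mean $h>0$ and values in $[h/R,Rh]$. Then $A=(1-\eta)a+\eta\bar Z$ satisfies*

$$\mathbb EA^{-2}\le\Big(1+12R^7\frac{\eta^2}{n}\Big)\big((1-\eta)a^{-2}+\eta h^{-2}\big).$$

*Proof.* Let $m=\mathbb EA=(1-\eta)a+\eta h$.

Suppose that $h\le2Rm$. We have $A\ge m/R$ and $\operatorname{Var}A\le Rh^2\eta^2/n$. Taylor's formula at $m$ gives

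$$\mathbb EA^{-2}\le m^{-2}+3(R/m)^4\operatorname{Var}A\le(1+12R^7\eta^2/n)\,m^{-2},$$

and $m^{-2}\le(1-\eta)a^{-2}+\eta h^{-2}$ by convexity.

Suppose that $h>2Rm$. Then $\eta\le m/h<1/2$, and $a\le m$ because $h>m$. Hence $\bar Z\ge h/R>2a$, and $A^{-2}\le(1+\eta)^{-2}a^{-2}\le(1-\eta)a^{-2}$. ∎

### A.2 Proof of Proposition 1

Fix $z,z'\in\mathcal X$ and write $\Delta\varphi=\varphi(z)-\varphi(z')$. Define a nonnegative quadratic form $H$ and a process $W_t$ by

$$H(\varphi)=\langle\varphi^2,\alpha\rangle+M^{-3}(\Delta\varphi)^2,\qquad W_t=H(a_t)+\langle b_t^{-2},\beta\rangle=V_t+M^{-3}(\Delta a_t)^2.$$

**The slack in Jensen's inequality.** Let $\psi$ be continuous, with mean $\bar\psi$ and variance $s^2$ under $\beta$. By (3) and (6),

$$\langle\psi^2,\beta\rangle-\langle(P\psi)^2,\alpha\rangle=\iint\big(\psi(y)-P\psi(x)\big)^2k(x,y)\,d\beta(y)\,d\alpha(x)\ge\frac{s^2}{M},$$

$$|\Delta P\psi|=\Big|\int\big(k(z,y)-k(z',y)\big)\big(\psi(y)-\bar\psi\big)\,d\beta(y)\Big|\le Ms.$$

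Together these give

$$H(P\psi)\le\langle\psi^2,\beta\rangle. \tag{7}$$

**One step.** Given the past, the summands in (5) are i.i.d. Split $a_{t+1}$ into its mean and its centered part, and bound the variance by the second moment. Using next the convexity of $H$, inequality (7) and $H(k(\cdot,y))\le2M^2$, we get

$$
\begin{aligned}
\mathbb E_tH(a_{t+1})&\le H\big((1-\eta_t)a_t+\eta_tP(1/b_t)\big)+\gamma_t\int\frac{H(k(\cdot,y))}{b_t(y)^2}\,d\beta(y)\\
&\le(1-\eta_t)H(a_t)+\eta_t\langle b_t^{-2},\beta\rangle+2M^2\gamma_tW_t.
\end{aligned}\tag{8}
$$

By (6), Lemma 2 applies conditionally to $A=b_{t+1}(y)$, with $h=Q(1/a_t)(y)$ and $R=M^2$. Jensen's inequality gives $h^{-2}\le Q(a_t^2)(y)$. Integrating in $y$ against $\beta$,

$$\mathbb E_t\langle b_{t+1}^{-2},\beta\rangle\le(1-\eta_t)\langle b_t^{-2},\beta\rangle+\eta_t\langle a_t^2,\alpha\rangle+12M^{14}\gamma_tW_t. \tag{9}$$

Adding (8) and (9) yields

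$$\boxed{\ \mathbb E_tW_{t+1}\le(1+14M^{14}\gamma_t)\,W_t-M^{-3}\eta_t(\Delta a_t)^2.\ } \tag{10}$$

**Passing to the limit.** By Lemma 1, almost surely, $W_t$ converges and $\sum_t\eta_t(\Delta a_t)^2<\infty$. The case $z=z'$ shows that $V_t$ converges. Hence $(\Delta a_t)^2=M^3(W_t-V_t)$ converges, and its limit is zero because $\sum_t\eta_t=\infty$.

Exchanging the two marginals shows that $V_t'=\langle b_t^2,\beta\rangle+\langle a_t^{-2},\alpha\rangle$ also converges. By (6), $(\min a_t)^{-2}\le M^2V_t'$, so $a_t$ stays bounded away from zero. Therefore $\log a_t(z)-\log a_t(z')\to0$ almost surely.

With probability one, this holds for all $z,z'$ in a countable dense subset of $\mathcal X$. The family $(\log a_t)_t$ is equicontinuous and $\mathcal X$ is compact, so $\|\log a_t\|_{\rm var}\to0$. By symmetry, $\|\log b_t\|_{\rm var}\to0$. ∎

### A.3 Proof of Proposition 2

Assumption 3 is in force in this subsection and the next. We use a version of Chung's lemma.

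**Lemma 3.** *Let $r_t=t^{-\ell}(\log t)^{\ell'}$ and $c\in(0,1]$. If $\zeta_t\ge0$ and $\zeta_{t+1}\le(1-c\eta_t)\zeta_t+K\eta_tr_t$ for large $t$, then $\zeta_t=O(r_t)$.*

*Proof.* We have $r_{t+1}/r_t=1+O(1/t)$ and $1/t=o(\eta_t)$. So there is $t_0$ after which both the recursion and $r_{t+1}\ge(1-c\eta_t/2)r_t$ hold. For $D\ge\max(2K/c,\zeta_{t_0}/r_{t_0})$, induction gives $\zeta_t\le Dr_t$ for all $t\ge t_0$. ∎

At time $t$, a sample from step $s<t$ has weight

$$c_{s,t}=\frac{\eta_s}{n(s)}\prod_{s<j<t}(1-\eta_j),\qquad\text{with}\qquad\sum_{s<t}n(s)c_{s,t}=1-\prod_{s<t}(1-\eta_s).$$

The sums $\sigma_t^2=\sum_{s<t}n(s)c_{s,t}^2$ satisfy $\sigma_{t+1}^2=(1-\eta_t)^2\sigma_t^2+\gamma_t$. Lemma 3 gives $\sigma_t^2=O(t^{-p-q})$. From now on, $r_t=t^{-(p+q)/2}\sqrt{\log t}$.

**The additive constants converge.** Take $z=z'$ in §A.2. The convexity step in (8) discards the term $\eta_t(1-\eta_t)H(a_t-P(1/b_t))$. If we keep it, Lemma 1 shows that it is almost surely summable. Since $\sum\eta_t(1-\eta_t)=\infty$, we get $H(a_t-P(1/b_t))\to0$ along a subsequence.

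By (6) and the convergence of $V_t$ and $V_t'$, the functions $a_t,b_t$ are bounded above and away from zero. By Proposition 1, their oscillations vanish. Along a further subsequence they thus converge uniformly to positive constants, which must have the form $\lambda$ and $1/\lambda$. The quantity

$$\lambda^{-2}V_t+\lambda^2V_t'-4=\Big\langle\Big(\frac{a_t}{\lambda}-\frac{\lambda}{a_t}\Big)^2,\alpha\Big\rangle+\Big\langle\Big(\lambda b_t-\frac1{\lambda b_t}\Big)^2,\beta\Big\rangle$$

converges, and the subsequence shows that its limit is zero. As the oscillations vanish, $a_t\to\lambda$ and $b_t\to1/\lambda$ uniformly along the whole sequence.

**The averaged noise is small.** Let

$$w_t=\sum_{s<t}c_{s,t}\sum_i\Big(\frac{k(\cdot,y_{s,i})}{b_s(y_{s,i})}-P(1/b_s)\Big).$$

For an integer $J\ge1$, define $w_t^J$ by keeping only the steps $s$ with $\max(1/b_s)\le J$. Almost surely, some $J$ satisfies $w_t^J=w_t$ for all $t$.

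For fixed $t$ and $x$, $w_t^J(x)$ is a sum of martingale differences bounded by $MJc_{s,t}$. The Azuma–Hoeffding inequality gives

$$\mathbb P\big(|w_t^J(x)|>Dr_t\big)\le2\exp\Big(-\frac{D^2r_t^2}{2M^2J^2\sigma_t^2}\Big).$$

By (3), the potentials inherit the Lipschitz property of $C$. So $k$ is Lipschitz, and $w_t^J$ is $2J\operatorname{Lip}(k)$-Lipschitz.

Take an $r_t$-net of $\mathcal X$ with $O(r_t^{-d})$ points. Since $r_t^2/\sigma_t^2\gtrsim\log t$, the union bound over this net is summable in $t$ for large $D$. By the Borel–Cantelli lemma, $\|w_t^J\|_\infty=O(r_t)$ almost surely for every $J$. Hence $\|w_t\|_\infty=O(r_t)$ almost surely. The same holds for the analogous noise $w_t'$ in the update of $b_t$.

**The remainder contracts.** By (5),

$$a_{t+1}-w_{t+1}=(1-\eta_t)(a_t-w_t)+\eta_tP(1/b_t),$$

and symmetrically for $b_t-w_t'$. Subtracting $1/M$ from $k$ changes $P\psi$ by a constant, so $\|P\psi\|_{\rm var}\le(1-1/M)\|\psi\|_{\rm var}$. The same is true of $Q$. Moreover, $\|1/b_t\|_{\rm var}=\|b_t\|_{\rm var}/(\min b_t\max b_t)$, and likewise for $a_t$. With $\kappa=1-1/(2M)$, the first step therefore gives, for large $t$,

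$$\lambda^{-1}\|P(1/b_t)\|_{\rm var}\le\kappa\lambda\|b_t\|_{\rm var},\qquad\lambda\|Q(1/a_t)\|_{\rm var}\le\kappa\lambda^{-1}\|a_t\|_{\rm var}.$$

It follows that $\zeta_t=\lambda^{-1}\|a_t-w_t\|_{\rm var}+\lambda\|b_t-w_t'\|_{\rm var}$ satisfies

$$\zeta_{t+1}\le(1-(1-\kappa)\eta_t)\,\zeta_t+\eta_t\,O(r_t).$$

Lemma 3 gives $\zeta_t=O(r_t)$, so $\|a_t\|_{\rm var}+\|b_t\|_{\rm var}=O(r_t)$. Since $a_t$ and $b_t$ are bounded away from zero, $e_t=O(r_t)$. ∎

### A.4 Proof of Proposition 3

In both examples, $\alpha$ is a Dirac mass at a point $o$ with $C(o,\cdot)=0$, and $\int e^{-C(x,y)}d\beta(y)=1$ for every $x$. So $f^\star=g^\star=0$ and $k=e^{-C}$. Induction in (5) gives

$$b_t\equiv1,\qquad a_t(o)=1,\qquad a_t(x)=1+\sum_{s<t}c_{s,t}\sum_i\big(k(x,y_{s,i})-1\big). \tag{11}$$

The choice $\eta_0=n(0)=1$ is allowed, so the examples also cover a start from one sampled kernel function.

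**Three points.** Let $\mathcal X=\{-1,0,1\}$, $o=0$ and $k(x,y)=1+xy/2$. Let $\beta$ be uniform on $\{-1,1\}$. By (11), $a_t(x)=1+xS_t/2$, where $S_t=\sum_{s<t}c_{s,t}\sum_iy_{s,i}$. Thus

$$e_t=\log\frac{2+|S_t|}{2-|S_t|}\ge|S_t|.$$

The variable $S_t$ is a weighted sum of independent signs, with variance $\sigma_t^2=O(t^{-p-q})$. For $t-t^p\le s<t$ we have $c_{s,t}\asymp t^{-p-q}$. These steps alone give the matching lower bound, so $\sigma_t^2\asymp t^{-p-q}$.

The sums $\tau_t=\sum_{s<t}n(s)c_{s,t}^3$ satisfy $\tau_{t+1}\le(1-\eta_t)\tau_t+\eta_t^3/n(t)^2$. By Lemma 3, $\tau_t=O(t^{-2p-2q})=o(\sigma_t^3)$. Lyapunov's central limit theorem shows that $S_t/\sigma_t$ converges in law to a standard Gaussian. In particular, $\mathbb Ee_t\gtrsim\sigma_t$.

It also follows that $\Lambda=\limsup_t|S_t|/\sigma_t$ satisfies $\mathbb P(\Lambda\ge D)>0$ for every $D$. For fixed $s$, we have $c_{s,t}\le\exp(-\sum_{s<j<t}\eta_j)=o(\sigma_t)$, so $\Lambda$ is a tail variable. Kolmogorov's zero–one law gives $\Lambda=\infty$ almost surely.

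**A compact metric space.** Let $\mathcal X$ be the disjoint union of the compact spaces $\mathbb N\cup\{\infty\}$ and $\{-1,1\}^{\mathbb N}$. Let $o=\infty$, and let $\beta$ be the law of a sequence of independent uniform signs. For $j\in\mathbb N$ and $y\in\{-1,1\}^{\mathbb N}$, set

$$k(j,y)=k(y,j)=1+\theta_j\,y(j),\qquad\theta_j=\frac1{\log\log(j+20)}<1,$$

and set $k=1$ on all other pairs. The cost $C=-\log k$ is continuous. Adding $\sup_y|C(x,y)-C(x',y)|$ to any compatible metric preserves the topology and makes $C$ Lipschitz.

Let $N\asymp t^{1+q}$ be the number of samples from $\beta$ drawn before step $t$. The probability that no coordinate $1\le j\le4^N$ equals $+1$ in all of them is $(1-2^{-N})^{4^N}\le e^{-2^N}$. By the Borel–Cantelli lemma, such a coordinate exists almost surely for all large $t$. Comparing it with $o$ in (11) gives

$$e_t\ge\log\Big(1+\theta_{4^N}\Big(1-\prod_{s<t}(1-\eta_s)\Big)\Big)\gtrsim\frac1{\log N}\asymp\frac1{\log t}.$$

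This proves the second claim. ∎
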